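# A direct proof of Stackelberg–Nash null controllability for the linear heat equation with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Boutaayamou, Maniar and Oukdach on the Stackelberg–Nash null controllability of the linear anisotropic heat equation with dynamic boundary conditions and bounded drift terms. As in their theorem, the two followers observe the same region, this region meets the control region of the leader, and the targets decay fast enough at the final time. The leader is assembled from null controls of single equations by a Neumann series. The only Carleman estimate used is the known one for a single equation with an $L^2$ source. The proof applies to all positive values of the cost parameters.

## 1. Introduction

Several agents may act on one diffusion process, each with a criterion of its own. The Stackelberg–Nash strategy arranges them in two levels. The leader announces a control, and the followers answer with a Nash equilibrium of their costs. The controllability question is whether the leader, anticipating this answer, can bring the state to a prescribed value.

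Hierarchical control of parabolic equations goes back to Lions [15]. Díaz and Lions [7] studied approximate controllability with several followers. Araruna, Fernández-Cara and Santos [3] obtained exact controllability to trajectories under Dirichlet conditions, and their geometric hypothesis was relaxed in [2]. For dynamic boundary conditions and one control, null controllability was proved in [16], and with drift terms in [14]. The Stackelberg–Nash theorem for these boundary conditions is due to Boutaayamou, Maniar and Oukdach [5, Theorem 2.1]. Stochastic versions, also based on Carleman estimates and duality, appear in [18, 19].

The proof in [5], the only one we know, follows the scheme of [3]. It starts from the Carleman estimate of [1] for one equation with an $L^2$ source, and then needs:

1. a second Carleman estimate, for sources in $\mathbb H^{-1}$, taken from [4];
2. a Carleman estimate for a coupled adjoint system;
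3. a version of that estimate with weights that do not degenerate at $t=0$;
4. a weighted observability inequality for three equations;
5. a penalized dual problem and a passage to the limit.

In this paper we keep the starting estimate and dispense with these five steps. We show that a single equation can be solved, up to a local control, by an operator whose norm in a weighted space is $O(s^{-1/2})$, where $s$ is the Carleman parameter. The drift in the state equation and the coupling are then small perturbations, and one Neumann series handles both. This produces a control in each of two equations. The unwanted control is removed by adding it to the state, and a cutoff in time takes care of the initial datum. The assumption in [5] that the parameters $\mu_i$ be large is never needed.

The individual tools are known.

- The weighted control of one equation is the construction of Fursikov and Imanuvilov [10]. With its gradient bound, it is the usual first step towards estimates with $H^{-1}$ sources; see [13, 9] and, in the present setting, [4, Lemma 3.4]. We prove what we need of it.
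- Introducing a fictitious control and then eliminating it is the method of González-Burgos and Pérez-García [11]. Our use of it, with a control that is regular because it is a weighted adjoint state, is close to Duprez and Lissy [8].
- Contractions in Carleman-weighted spaces are used for semilinear equations in [12].
- The coercivity argument for the equilibrium goes back to [7], and we normalize the costs as in a weighted potential game [17]. Merging the two adjoint states is the counterpart of a reduction made on the dual side in [3, 5].

Our contribution is to combine these tools into a direct construction of the leader.

Section 2 states the problem and the theorem, and Section 3 fixes the functional setting. The followers are treated in Section 4 and the leader in Section 5.

## 2. The problem and the main result

Let $T>0$ and let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. For any set $E$, write $E_T=E\times(0,T)$. Given nonempty open sets $\omega,\omega_1,\omega_2\subset\Omega$, consider

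$$
\begin{cases}
\partial_ty-\operatorname{div}(\mathcal A\nabla y)+B\cdot\nabla y+ay=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2}&\text{in }\Omega_T,\\
\partial_ty_\Gamma-\operatorname{div}_\Gamma(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial_\nu^{\mathcal A}y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma+by_\Gamma=0&\text{on }\Gamma_T,\\
y_\Gamma=y|_\Gamma&\text{on }\Gamma_T,\\
(y,y_\Gamma)(0)=Y_0\in\mathbb L^2:=L^2(\Omega)\times L^2(\Gamma).
\end{cases}\tag{2.1}
$$

The matrices $\mathcal A\in C^1(\overline\Omega;\mathbb R^{N\times N})$ and $\mathcal A_\Gamma\in C^1(\Gamma;\mathbb R^{N\times N})$ are symmetric and uniformly positive definite. We write $\partial_\nu^{\mathcal A}y=\mathcal A\nabla y\cdot\nu$, with $\nu$ the outer unit normal. The coefficients $a,B,b,B_\Gamma$ are bounded measurable functions of $(x,t)$. The solution is denoted by $Y(f,v_1,v_2)=(y,y_\Gamma)$.

For $i=1,2$, the follower $v_i$ ranges over $\mathcal H_i=L^2(\omega_i\times(0,T))$ and has the cost

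$$
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_{\omega_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}|v_i|^2\,dx\,dt .
$$

Here $\alpha_i,\mu_i>0$, the set $\omega_{i,d}\subset\Omega$ is open, and $y_{i,d}\in L^2(\omega_{i,d}\times(0,T))$. A *Nash equilibrium* associated with the leader $f\in L^2(\omega_T)$ is a pair $(v_1^\star,v_2^\star)$ such that $v_1^\star$ minimizes $J_1(f;\cdot,v_2^\star)$ and $v_2^\star$ minimizes $J_2(f;v_1^\star,\cdot)$. As in [5], we assume

$$
\omega_{1,d}=\omega_{2,d}=:\omega_d,\qquad \mathcal O:=\omega\cap\omega_d\neq\emptyset. \tag{2.2}
$$

**Theorem 2.1.** *Assume (2.2) and let $\alpha_i,\mu_i>0$. There are constants $K,C>0$ such that the following holds with $\rho(t)=e^{K/(T-t)}$. Let $Y_0\in\mathbb L^2$, and suppose that $\rho y_{i,d}\in L^2(\omega_d\times(0,T))$ for $i=1,2$. Then every $f\in L^2(\omega_T)$ has a unique Nash equilibrium $(v_1^\star(f),v_2^\star(f))$, and there are leaders $f$ such that*

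$$
Y\big(f,v_1^\star(f),v_2^\star(f)\big)(T)=0.
$$

*Exactly one of them, $\hat f$, has minimal norm, and*

$$
\|\hat f\|_{L^2(\omega_T)}\le C\Big(\|Y_0\|_{\mathbb L^2}+\sum_{i=1}^2\|\rho y_{i,d}\|_{L^2(\omega_d\times(0,T))}\Big). \tag{2.3}
$$

**Remark 2.2.** (a) This contains [5, Theorem 2.1], which assumes that $\mu_1,\mu_2$ are large and asserts the existence of some weight $\rho$ blowing up at $T$. Our $K$ depends on the cost parameters only through an upper bound for $\alpha_1/\mu_1+\alpha_2/\mu_2$, so one weight serves for all large $\mu_i$.

(b) Connectedness is tacit in [5] and cannot simply be omitted. If $a=b=0$, a nonzero constant state persists on any component that meets no control region.

## 3. Preliminaries

For $k=1,2$, let $\mathbb H^k=\{(u,u_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):u_\Gamma=u|_\Gamma\}$, and let $\mathbb H^{-1}$ be the dual of $\mathbb H^1$. Set

$$
\begin{aligned}
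\mathbb X&=L^2(0,T;\mathbb L^2),&\mathbb E&=H^1(0,T;\mathbb L^2)\cap L^2(0,T;\mathbb H^2),\\
\mathbb W&=H^1(0,T;\mathbb H^{-1})\cap L^2(0,T;\mathbb H^1),\qquad&\mathbb W_0&=\{U\in\mathbb W:U(0)=U(T)=0\}.
\end{aligned}
$$

Recall that $\mathbb W$ embeds continuously in $C([0,T];\mathbb L^2)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $\mathbb L^2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $\mathbb X$. The same brackets denote the corresponding duality pairings.

For $U=(u,u_\Gamma)$, put $\nabla U=(\nabla u,\nabla_\Gamma u_\Gamma)$. A multiplier $r$ defined on $\overline\Omega$ acts by $rU=(ru,r|_\Gamma u_\Gamma)$; in particular, $1_{\omega_d}U=(1_{\omega_d}u,0)$. A control or target $h$ is extended by zero to $\Omega_T$ and identified with $(h,0)\in\mathbb X$.

Define $A:\mathbb H^1\to\mathbb H^{-1}$ and $D=D(t):\mathbb H^1\to\mathbb L^2$ by

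$$
\begin{gathered}
(-AU,Z)=\int_\Omega\mathcal A\nabla u\cdot\nabla z\,dx+\int_\Gamma\mathcal A_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma z_\Gamma\,d\sigma,\\
DU=(B\cdot\nabla u+au,\ B_\Gamma\cdot\nabla_\Gamma u_\Gamma+bu_\Gamma),
\end{gathered}
$$

and put

$$
L_0=\partial_t-A,\qquad L=L_0+D,\qquad L^*=-\partial_t-A+D^* .
$$

Then (2.1) reads $LY=f+v_1+v_2$, $Y(0)=Y_0$. Integration by parts in time gives

$$
\langle LZ,U\rangle-\langle L^*U,Z\rangle=(Z(T),U(T))-(Z(0),U(0)),\qquad Z,U\in\mathbb W. \tag{3.1}
$$

We use two standard facts. The first is Lions' theorem [6, Chapter XVIII], which applies because the form of $-A+D(t)$ is measurable, bounded and satisfies Gårding's inequality. The second is in [1, Propositions 1 and 2].

**Proposition 3.1.** *Let $G\in\mathbb X$ and $U_0\in\mathbb L^2$.*

*(i) Each of the problems $LU=G$, $U(0)=U_0$ and $L^*U=G$, $U(T)=U_0$ has a unique solution in $\mathbb W$, and $\|U\|_{\mathbb W}\le C(|U_0|+\|G\|)$.*

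*(ii) The space $\mathbb H^2$ is dense in $\mathbb L^2$, and the solution of $L_0U=G$, $U(0)=0$ belongs to $\mathbb E$.*

Let $SG$ be the solution of $LU=G$, $U(0)=0$. Since $L_0SG=G-DSG\in\mathbb X$, we have $SG\in\mathbb E$. By (3.1), the adjoint $S^*$ of $S:\mathbb X\to\mathbb X$ maps $G$ to the solution of $L^*U=G$, $U(T)=0$.

On $[t,T]$, the function $S^*G$ depends only on $G|_{(t,T)}$, so $|(S^*G)(t)|\le C\|1_{(t,T)}G\|$. Hence, for every positive nondecreasing function $\rho(t)$,

$$
\|\rho S^*G\|\le C\|\rho G\|. \tag{3.2}
$$

## 4. Existence, uniqueness and characterization of the Nash equilibrium

Because the followers observe the same region, a single adjoint state describes both of them. Put

$$
m=\sum_{i=1}^2\frac{\alpha_i}{\mu_i}1_{\omega_i},\qquad g=\sum_{i=1}^2\frac{\alpha_i}{\mu_i}1_{\omega_i}S^*y_{i,d}.
$$

**Proposition 4.1.** *Assume (2.2). Every $f\in L^2(\omega_T)$ has a unique Nash equilibrium. The corresponding state $Y^f\in\mathbb W$ is a bounded linear function of $(f,Y_0,y_{1,d},y_{2,d})$. A function $Y\in\mathbb W$ equals $Y^f$ if and only if, for some $\Phi\in\mathbb W$,*

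$$
LY+m\Phi=g+f,\qquad L^*\Phi-1_{\omega_d}Y=0,\qquad Y(0)=Y_0,\qquad\Phi(T)=0. \tag{4.1}
$$

*Proof.* The state is $Y=Q+S(v_1+v_2)$, where $Q=Y(f,0,0)$. Each $J_i$ is a convex quadratic function of $v_i$. Thus $(v_1,v_2)$ is an equilibrium if and only if

$$
\frac{\mu_i}{\alpha_i}\langle v_i,w_i\rangle+\langle1_{\omega_d}Y-y_{i,d},Sw_i\rangle=0\qquad\text{for all }w_i\in\mathcal H_i,\ i=1,2. \tag{4.2}
$$

Since $w_1$ and $w_2$ are independent, these two conditions are equivalent to their sum:

$$
\sum_{i=1}^2\frac{\mu_i}{\alpha_i}\langle v_i,w_i\rangle+\big\langle1_{\omega_d}S(v_1+v_2),S(w_1+w_2)\big\rangle=\sum_{i=1}^2\langle y_{i,d}-1_{\omega_d}Q,Sw_i\rangle .
$$

The left side is a scalar product on $\mathcal H_1\times\mathcal H_2$ whose norm is equivalent to the usual one. The Riesz theorem gives existence, uniqueness and bounded linear dependence on the data.

Condition (4.2) can also be written as

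$$
v_i=\frac{\alpha_i}{\mu_i}1_{\omega_i}(S^*y_{i,d}-\Phi),\qquad\text{where }\Phi=S^*(1_{\omega_d}Y). \tag{4.3}
$$

This gives $v_1+v_2=g-m\Phi$, and hence (4.1). Conversely, if $(Y,\Phi)$ solves (4.1), define $v_i$ by (4.3). Then $Y=Y(f,v_1,v_2)$ and (4.2) holds, so $Y=Y^f$. ∎

## 5. Carleman weights and null controllability

### 5.1. Control of a single equation

Fix a nonempty open set $\omega'\Subset\mathcal O$ and a function $\theta\in C_c^\infty(\mathcal O)$ with $0\le\theta\le1$ and $\theta=1$ on $\omega'$. We quote the Carleman estimate for the principal part $L_0$.

**Lemma 5.1** ([1, Lemma 2.4]). *There are a positive function $\beta\in C^2(\overline\Omega)$, constant on $\Gamma$, and constants $C,s_0>0$ with the following property. For $s\ge s_0$, set*

$$
\tau(t)=\frac s{t(T-t)},\qquad\gamma=e^{-\tau\beta},\qquad\kappa=\tau^{3/2}\gamma .
$$

*Then every $Z\in\mathbb E$ satisfies*

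$$
\|\kappa Z\|+\|\tau^{1/2}\gamma\nabla Z\|\le C\big(\|\gamma L_0Z\|+\|1_{\omega'}\kappa Z\|\big).
$$

This is the estimate of [1] with its parameter $\lambda$ fixed and some nonnegative terms dropped from the left side. In the notation used there, $\beta=e^{2\lambda\|\eta^0\|_\infty}-e^{\lambda\eta^0}$ and $s\alpha=\tau\beta$, while $s\xi=\tau e^{\lambda\eta^0}$ is comparable to $\tau$.

In this subsection, constants are independent of $s$, $\alpha_i$ and $\mu_i$. We take $s_0\ge\max(1,T^2)$, so that

$$
\tau\ge4s/T^2\ge1,\qquad|\tau'|\le T\tau^2,\qquad\tau^k\gamma\le C_k\quad(k\ge0). \tag{5.1}
$$

The term $\|\gamma DZ\|$ is at most $Cs^{-1/2}$ times the left side in Lemma 5.1. After increasing $s_0$, we therefore have

$$
\|\kappa Z\|+\|\gamma\nabla Z\|\le C\big(\|\gamma LZ\|+\|\theta\kappa Z\|\big),\qquad Z\in\mathbb E,\ s\ge s_0. \tag{5.2}
$$

Let $\mathbb X_s=\kappa\mathbb X$, with the norm $\|G\|_s=\|\kappa^{-1}G\|$. This Hilbert space embeds continuously in $\mathbb X$.

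**Lemma 5.2.** *Let $s\ge s_0$, and let $P$ be $L^*$ or $L_0$. There is a linear map $G\mapsto(U,q)$ from $\mathbb X_s$ to $\mathbb W_0\times L^2(\mathcal O_T)$ such that*

$$
PU=G+q,\qquad\|\gamma^{-1}U\|+\|q\|_s\le C\|G\|_s. \tag{5.3}
$$

*Moreover:*

*(i) if $P=L^*$, then $q\in\mathbb W_0$, $Lq\in L^2(\mathcal O_T)$ and $\|Lq\|\le C\|G\|_s$;*

*(ii) if $P=L_0$, then $\|(\tau\gamma)^{-1}\nabla U\|\le C\|G\|_s$.*

*Proof.* **Construction.** It suffices to treat $P=L^*$. The case $P=L_0$ follows by taking $D=0$ and replacing $t$ by $T-t$, which leaves the weights unchanged.

For $Z\in\mathbb E$, put $\Lambda Z=(\gamma LZ,\theta\kappa Z)\in\mathbb X^2$. By (5.2),

$$
|\langle G,Z\rangle|\le\|G\|_s\|\kappa Z\|\le C\|G\|_s\|\Lambda Z\|.
$$

The Riesz theorem gives a unique pair $(R_1,R_2)$ in the closure of $\Lambda\mathbb E$ such that

$$
\langle G,Z\rangle=\langle R_1,\gamma LZ\rangle+\langle R_2,\theta\kappa Z\rangle,\qquad Z\in\mathbb E.
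$$

This pair is linear in $G$ and has norm at most $C\|G\|_s$. Set $U=\gamma R_1$ and $q=-\theta\kappa R_2$. Then the bound in (5.3) holds, and $\langle LZ,U\rangle=\langle G+q,Z\rangle$ for all $Z\in\mathbb E$.

Let $V=S^*(G+q)$. By (3.1),

$$
\langle LZ,U-V\rangle=(Z(0),V(0)),\qquad Z\in\mathbb E .
$$

The choice $Z=S(U-V)$ gives $U=V$. Taking $Z\in\mathbb H^2$ independent of time then gives $V(0)=0$, by density. Thus $U\in\mathbb W_0$ and $L^*U=G+q$.

**Proof of (i).** Let $\zeta=\theta^2\kappa^2=\theta^2\tau^3\gamma^2$. By (5.1), the functions $\zeta$, $\partial_t\zeta$, $\nabla\zeta$ and $\nabla^2\zeta$ are bounded pointwise by $C\tau^5\gamma^2$, and hence by $C\gamma$. For $Z=(z,z_\Gamma)\in\mathbb E$, the product $\zeta Z$ belongs to $\mathbb W_0$ and vanishes near $\Gamma$, and

$$
L(\zeta Z)=\zeta LZ+\big(\partial_t\zeta-\operatorname{div}(\mathcal A\nabla\zeta)+B\cdot\nabla\zeta\big)z-2\mathcal A\nabla\zeta\cdot\nabla z .
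$$

So $L(\zeta Z)\in L^2(\mathcal O_T)$, and (5.2) gives

$$
\|L(\zeta Z)\|\le C\big(\|\gamma LZ\|+\|\gamma Z\|+\|\gamma\nabla Z\|\big)\le C\|\Lambda Z\|. \tag{5.4}
$$

Choose $Z_n\in\mathbb E$ with $\Lambda Z_n\to(R_1,R_2)$. Then $\zeta Z_n\to-q$ in $\mathbb X$. By (5.4), the sequence $L(\zeta Z_n)$ is Cauchy in $L^2(\mathcal O_T)$, so $\zeta Z_n$ converges in $\mathbb W_0$ by Proposition 3.1(i). Passing to the limit in (5.4) proves (i).

**Proof of (ii).** Here $U\in\mathbb E$ by Proposition 3.1(ii). The weight $r=(\tau\gamma)^{-1}$ satisfies $\nabla_\Gamma r=0$ and, by (5.1), the pointwise bounds

$$
|\nabla r|\le C\gamma^{-1},\qquad|r\,\partial_tr|\le C\gamma^{-2},\qquad r^2\le\kappa^{-1}\gamma^{-1}.
$$

Testing $L_0U=G+q$ with $r^2U$ gives, for almost every $t$,

$$
\frac12\frac d{dt}|rU|^2+(-AU,r^2U)=(G+q,r^2U)+\big((r\,\partial_tr)U,U\big).
$$

By ellipticity, $(-AU,r^2U)\ge c|r\nabla U|^2-C|r\nabla U|\,|\gamma^{-1}U|$ with $c>0$. Young's inequality yields

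$$
\frac d{dt}|rU|^2+c|r\nabla U|^2\le C\big(|\gamma^{-1}U|^2+|\kappa^{-1}(G+q)|^2\big). \tag{5.5}
$$

By (5.3), the integral of the right side over $(0,T)$ is at most $C\|G\|_s^2$. The function $\tau^2|rU|^2=|\gamma^{-1}U|^2$ is integrable, whereas $\tau^2$ is not integrable near $0$. Hence $|(rU)(t_n)|\to0$ along some sequence $t_n\downarrow0$. Integrating (5.5) over $(t_n,T-t_n)$ and letting $n\to\infty$ proves (ii). ∎

### 5.2. Null controllability of the optimality system

We first solve the two coupled equations with zero data at both ends of the time interval.

**Proposition 5.3.** *Assume (2.2). There are $s\ge s_0$ and $C>0$ such that, for all $G_1,G_2\in\mathbb X_s$, one can find $\widetilde Y,\widetilde\Phi\in\mathbb W_0$ and $f\in L^2(\mathcal O_T)$ with*

$$
L\widetilde Y+m\widetilde\Phi=G_1+f,\qquad L^*\widetilde\Phi-1_{\omega_d}\widetilde Y=G_2,\qquad\|f\|\le C\big(\|G_1\|_s+\|G_2\|_s\big).
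$$

*Proof.* For $F=(F_1,F_2)\in\mathbb X_s^2$, Lemma 5.2 provides pairs $(U_1,q_1)$ and $(U_2,q_2)$, linear in $F$, with

$$
L_0U_1=F_1+q_1,\qquad L^*U_2=F_2+q_2 .
$$

Since $\kappa^{-1}=\tau^{-3/2}\gamma^{-1}$ and $\tau\ge4s/T^2$, the bounds of that lemma give

$$
\|U_1\|_s+\|DU_1\|_s+\|U_2\|_s\le Cs^{-1/2}\big(\|F_1\|_s+\|F_2\|_s\big).
$$

The linear operator

$$
\mathcal MF=(DU_1+mU_2,\ -1_{\omega_d}U_1)
$$

therefore has norm at most $C(1+\|m\|_\infty)s^{-1/2}$ on $\mathbb X_s^2$. Fix $s$ so that this number is at most $1/2$, and take

$$
F=(I+\mathcal M)^{-1}(G_1,G_2)=\sum_{n\ge0}(-\mathcal M)^n(G_1,G_2).
$$

The norm of $F$ is at most twice that of $(G_1,G_2)$. The identity $F+\mathcal MF=(G_1,G_2)$ says that

$$
LU_1+mU_2=G_1+q_1,\qquad L^*U_2-1_{\omega_d}U_1=G_2+q_2 .
$$

It remains to remove $q_2$. Since $\mathcal O\subset\omega_d$, we have $1_{\omega_d}q_2=q_2$. The required equations are thus satisfied by

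$$
\widetilde Y=U_1+q_2,\qquad\widetilde\Phi=U_2,\qquad f=q_1+Lq_2 .
$$

By (5.3) and Lemma 5.2(i), we have $\widetilde Y\in\mathbb W_0$ and $f\in L^2(\mathcal O_T)$, with the stated bound. ∎

*Proof of Theorem 2.1.* Existence and uniqueness of the equilibrium were shown in Proposition 4.1. Take $s$ from Proposition 5.3 and set $K=3s\|\beta\|_\infty/T$. Then

$$
\kappa^{-1}\le e^{\tau\beta}\le\rho\qquad\text{for }T/3\le t<T. \tag{5.6}
$$

Let $(\overline Y,\overline\Phi)$ solve (4.1) with $f=0$. Choose $\chi\in C^1([0,T];[0,1])$ equal to $1$ on $[0,T/3]$ and to $0$ on $[2T/3,T]$, and put

$$
G_1=(1-\chi)g-\chi'\overline Y,\qquad G_2=\chi'\overline\Phi .
$$

Both functions vanish for $t<T/3$, and $\rho\chi'$ is bounded. By (5.6), (3.2) and Proposition 4.1,

$$
\|G_1\|_s+\|G_2\|_s\le\|\rho g\|+C\big(\|\overline Y\|+\|\overline\Phi\|\big)\le C\Big(|Y_0|+\sum_{i=1}^2\|\rho y_{i,d}\|\Big).
$$

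Let $(\widetilde Y,\widetilde\Phi,f)$ be given by Proposition 5.3, and define

$$
Y=\chi\overline Y+\widetilde Y,\qquad\Phi=\chi\overline\Phi+\widetilde\Phi .
$$

Then $Y(0)=Y_0$ and $Y(T)=\Phi(T)=0$. Moreover,

$$
\begin{aligned}
LY+m\Phi&=\chi g+\chi'\overline Y+G_1+f=g+f,\\
L^*\Phi-1_{\omega_d}Y&=-\chi'\overline\Phi+G_2=0 .
\end{aligned}
$$

Since $\mathcal O\subset\omega$, the function $f$ is an admissible leader, and Proposition 4.1 shows that $Y=Y^f$. Hence $Y^f(T)=0$, and $f$ obeys the bound in (2.3).

Finally, the map $f\mapsto Y^f(T)$ is affine and continuous. Its zero set is therefore a nonempty closed affine subspace of $L^2(\omega_T)$. This set has a unique element $\hat f$ of minimal norm, and $\|\hat f\|\le\|f\|$ gives (2.3). ∎

## 6. Conclusion

Under the geometric condition (2.2), and for targets that decay as in Theorem 2.1, the main theorem of [5] follows from the weighted control of a single equation, a Neumann series and a cutoff in time. It holds for all $\mu_1,\mu_2>0$. The equality of the observation regions makes the Nash problem symmetric and leaves one adjoint state. Their intersection with $\omega$ allows the fictitious control to be added to the state. The semilinear extension in [5] and the case of distinct observation regions are not treated here.

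## References

Statement numbers in [1], [4] and [5] refer to the arXiv versions.

[1] E. M. Ait Ben Hassi, S. E. Chorfi, L. Maniar and O. Oukdach, Lipschitz stability for an inverse source problem in anisotropic parabolic equations with dynamic boundary conditions, *Evol. Equ. Control Theory* 10 (2021), 837–859; arXiv:2003.07884.

[2] F. D. Araruna, E. Fernández-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg–Nash exact control of linear parabolic equations, *Systems Control Lett.* 104 (2017), 78–85.

[3] F. D. Araruna, E. Fernández-Cara and M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015), 835–856.

[4] I. Boutaayamou, S. E. Chorfi, L. Maniar and O. Oukdach, The cost of approximate controllability of heat equation with general dynamical boundary conditions, *Port. Math.* 78 (2021), 65–99; arXiv:2006.06711.

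[5] I. Boutaayamou, L. Maniar and O. Oukdach, Stackelberg–Nash null controllability of heat equation with general dynamic boundary conditions, *Evol. Equ. Control Theory*, doi:10.3934/eect.2021044.

[6] R. Dautray and J.-L. Lions, *Mathematical Analysis and Numerical Methods for Science and Technology*, Vol. 5, Springer, 1992.

[7] J. I. Díaz and J.-L. Lions, On the approximate controllability of Stackelberg–Nash strategies, in *Ocean Circulation and Pollution Control: A Mathematical and Numerical Investigation*, Springer, 2004, 17–27.

[8] M. Duprez and P. Lissy, Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order, *J. Math. Pures Appl.* 106 (2016), 905–934; arXiv:1701.05555.

[9] E. Fernández-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, *SIAM J. Control Optim.* 45 (2006), 1395–1446.

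[10] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[11] M. González-Burgos and R. Pérez-García, Controllability results for some nonlinear coupled parabolic systems by one control force, *Asymptot. Anal.* 46 (2006), 123–162.

[12] V. Hernández-Santamaría, K. Le Balc'h and L. Peralta, Global null-controllability for stochastic semilinear parabolic equations, arXiv:2010.08854.

[13] O. Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, *Publ. Res. Inst. Math. Sci.* 39 (2003), 227–274.

[14] A. Khoutaibi and L. Maniar, Null controllability for a heat equation with dynamic boundary conditions and drift terms, *Evol. Equ. Control Theory* 9 (2020), 535–559.

[15] J.-L. Lions, Some remarks on Stackelberg's optimization, *Math. Models Methods Appl. Sci.* 4 (1994), 477–487.

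[16] L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, *Evol. Equ. Control Theory* 6 (2017), 381–407.

[17] D. Monderer and L. S. Shapley, Potential games, *Games Econom. Behav.* 14 (1996), 124–143.

[18] O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Multi-objective control for stochastic parabolic equations with dynamic boundary conditions, arXiv:2405.15730.

[19] O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Stackelberg–Nash null controllability for stochastic parabolic equations, arXiv:2407.20366.
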